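# A Short Proof of the Sample Complexity of Edge Conductance Estimation Using MCMC

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short and elementary proof of the guarantee of Bora, Borkar, Garg, and Sundaresan for estimating effective edge conductances from a single random walk. As in their work, the graph is finite, connected, undirected, and unweighted, and the walk is aperiodic. The proof consists of two exponential moment computations and invokes no concentration theorem for Markov chains. It recovers their bound with an explicit constant and no hidden logarithmic factors. It also gives a tail bound for every accuracy and every initial distribution, with a separate term for the mixing time.**

## I. Introduction

View a graph as an electrical network with a unit resistor on each edge. The effective conductance between two nodes is the current that flows when their potentials differ by one volt. Its reciprocal, the effective resistance, supplies the edge sampling probabilities in spectral sparsification [2].

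Bora, Borkar, Garg, and Sundaresan [1] proposed a local algorithm, **VisitBeforeReturn**, that estimates the conductances of all edges from one random walk. For neighbors $i$ and $j$, it records the fraction of excursions from $i$ that contain $j$. Their main theorem bounds the length of the walk needed for a given accuracy.

The excursions from $i$ are independent, so the only difficulty is that their number $N_i$ is random. The proof in [1] confines $N_i$ to a narrow window around its mean, using Paulin's version of McDiarmid's inequality for Markov chains [3]. It then takes a union bound over that window. The width of the window is tied to the accuracy $\epsilon$, and this forces a restriction on $\epsilon$.

Our starting point is that $N_i$ only has to be at least a constant fraction of its mean. This much weaker statement has a direct proof of a few lines, because from any node the walk is at $i$ two mixing times later with at least half the stationary probability. A maximal inequality then handles all larger values of $N_i$ at once. Neither the window nor Paulin's inequality is needed.

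### A. Basic definitions and notations

We follow the notation of [1]. Throughout, $G=(V,E)$ is a finite, connected, undirected, unweighted graph with $m$ edges. Node $i$ has neighborhood $\partial_i$ and degree $d_i$. The extreme degrees are $d_{min}$ and $d_{max}$. Put $d_{ij}=\min\{d_i,d_j\}$ and $D_{ij}=\max\{d_i,d_j\}$. Logarithms are natural, and $\widetilde O(\cdot)$ hides polylogarithmic factors.

The simple random walk $(X_t,t\ge1)$ on $G$ has transition matrix $P$ and is assumed aperiodic. It is reversible with respect to $\pi_i=d_i/(2m)$. Put $d_{avg}=\sum_i\pi_id_i$. The mixing time $t_{mix}$ is the least $t\ge1$ such that, for every initial node $X_1$, the law of $X_t$ is within total variation distance $1/4$ of $\pi$.

Write $G_{ij}$ for the effective conductance between $i$ and $j$. Write $p_{ij}$ for the probability that the walk started at $i$ reaches $j$ before it returns to $i$. The algorithm rests on the classical identity [4, Prop. 2.3 and Th. 4.1]

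$$G_{ij}=d_ip_{ij}=d_jp_{ji}. \tag{1}$$

For an edge $(i,j)$ we have $1/d_i\le p_{ij}\le1$, and likewise at $j$. Hence $1\le G_{ij}\le d_{ij}$.

Besides (1) and textbook facts, we use only Ville's maximal inequality [5]: if $(M_k,k\ge0)$ is a nonnegative supermartingale with $M_0=1$, then

$$\mathbb P\Big(\sup_kM_k\ge a\Big)\le 1/a\quad\text{for all }a>0. \tag{2}$$

### B. Related work

The only earlier proof of the theorem known to us is the one in [1]. We keep its division of the problem into counting excursions and averaging over them, and its reduction from $\widehat G_{ij}$ to the two endpoints. A similar division is used in [6] to estimate transition matrices. Reference [7, Th. 4.10] analyzes an estimator based on (1) that fixes the number of excursions in advance, so that the difficulty above does not arise.

The individual devices in our proof are known. Splitting a dependent sum into residue classes and applying Jensen's inequality is due to Hoeffding [8]. Chung, Lam, Liu, and Mitzenmacher [9] applied this to Markov chains, and for a stationary start their Theorem 3.1 gives a bound of the same form as our Lemma 2. They treat each class by a spectral estimate and a recursion. We replace that work by the pointwise bound (5), a version of the comparison between separation and variation distances that goes back to Aldous and Diaconis [10] (see also [11, Ch. 4]). Exponential supermartingales are a standard way to handle a random sample size; see [12], and [13] for regenerative processes. Our contribution is to combine these devices into a short, complete analysis of the algorithm.

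## II. The Conductance Estimation Algorithm and Its Performance

We analyze the algorithm of [1] without modification.

**Algorithm: VisitBeforeReturn**

---

1) Set $N_i=0$ at every node, and $\widehat p_{ij}=\widetilde p_{ij}=0$ for every ordered pair of neighbors.
2) Draw $X_1$ from $\pi$.
3) For $t=1,\dots,T$, with $i=X_t$:
   - a) For every $j\in\partial_i$, perform in order
   $$\widehat p_{ij}\leftarrow\frac{N_i\widehat p_{ij}+\widetilde p_{ij}}{N_i+1},\qquad \widetilde p_{ij}\leftarrow0,\qquad \widetilde p_{ji}\leftarrow1.$$
   - b) Increase $N_i$ by one, and draw $X_{t+1}$ uniformly from $\partial_i$.
4) For every edge, return $\widehat G_{ij}=\max\{1,\ (d_i\widehat p_{ij}+d_j\widehat p_{ji})/2\}$.

---

The flag $\widetilde p_{ij}$ is raised at each visit to $j$. It is read and cleared at each visit to $i$, and $\widehat p_{ij}$ is the average of the values read.

*Theorem 1 (Performance of* **VisitBeforeReturn***):* Let $G$ be as in Section I-A, and fix an edge $(i,j)$. Parts (a) and (b) hold for any distribution of $X_1$.

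(a) For all $T\ge1$ and $\epsilon>0$,

$$\mathbb P(|\widehat G_{ij}-G_{ij}|\ge\epsilon)\le 8\exp\left(\frac{-T\epsilon^2}{64m(G_{ij}+\epsilon)}\right)+4\exp\left(\frac{-Td_{ij}}{32m\,t_{mix}}\right). \tag{3}$$

(b) If $0<\epsilon<d_{ij}^2/(4m)$ and $0<\delta<1/2$, then $\mathbb P(|\widehat G_{ij}-G_{ij}|\ge\epsilon)\le\delta$ whenever

$$T\ge128\,d_{ij}\cdot\max\{m,\,d_{ij}t_{mix}\}\cdot\frac1{\epsilon^2}\log\frac{12}\delta. \tag{4}$$

(c) Running $T\ge2$ steps of the walk takes $O(m\log T)$ space and $O(d_{max}T)$ operations. When $X_1$ has distribution $\pi$, the expected number of operations is $O(d_{avg}T)$. □

The proof is in the Appendix.

Theorem 1 of [1] states that, under the hypotheses of (b),

$$T=\widetilde O\left(D_{ij}\cdot\max\{m,D_{ij}t_{mix}\}\cdot\frac1{\epsilon^2}\log\frac1\delta\right)$$

steps are enough, with the costs in (c). This follows from (4), because $d_{ij}\le D_{ij}$ and $\log(12/\delta)\le5\log(1/\delta)$ for $\delta<1/2$.

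Part (a) gives more. Let $0<\gamma\le1$, apply (3) with $\epsilon=\gamma G_{ij}$, and use $G_{ij}\ge1$. By a union bound over the edges,

$$T\ge128\,m\max\left\{\frac1{\gamma^2},\frac{t_{mix}}{d_{min}}\right\}\log\frac{12m}\delta$$

steps estimate all edge conductances to relative error $\gamma$ with probability at least $1-\delta$.

The authors of [1] asked whether their restriction on $\epsilon$ can be removed. They noted that this would give an $\widetilde O(m/\epsilon^2)$ algorithm when $d_{max}$ and $t_{mix}$ are $\widetilde O(1)$. Taking $\gamma=\epsilon/d_{max}$ above gives that conclusion for all $0<\epsilon\le1$ and fixed $\delta$. On general graphs, we do not claim that (4) suffices without the restriction; the guarantee there is (3).

## III. Conclusion

The guarantee for **VisitBeforeReturn** follows from two facts: the walk makes enough excursions, and all sufficiently long averages over excursions are accurate. Proving them separately also separates the two costs in (3). The term that involves the accuracy is free of the mixing time, and the term that involves the mixing time is free of the accuracy.

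## Appendix
## Proof of the Performance Guarantee

The symbols $N_i$ and $\widehat p_{ij}$ denote the values after $T$ steps. For the analysis, the walk continues forever. The distribution of $X_1$ is arbitrary. We first show that node $i$ is visited often enough.

*Lemma 2:* Let $s=2t_{mix}$. For every node $i$,

$$\mathbb P(N_i\le\pi_iT/8)\le2e^{-\pi_iT/(8s)}.$$

□

*Proof:* Put $Q=P^{t_{mix}}$ and $a_x(y)=\min\{1,Q(x,y)/\pi_y\}$. Each row of $Q$ is a mixture of rows of $P^{t_{mix}-1}$, so it is within total variation distance $1/4$ of $\pi$. Equivalently, $\sum_y\pi_ya_x(y)\ge3/4$. By reversibility and the inequality $ab\ge a+b-1$ for $a,b\in[0,1]$, every node $x$ satisfies

$$\frac{P^s(x,i)}{\pi_i}=\sum_y\pi_y\frac{Q(x,y)}{\pi_y}\frac{Q(i,y)}{\pi_y}\ge\sum_y\pi_y\big(a_x(y)+a_i(y)-1\big)\ge\frac12. \tag{5}$$

Since $1-e^{-1}\ge1/2$, it follows that for $t>s$,

$$\mathbb E\big[e^{-\mathbb I[X_t=i]}\mid X_1,\dots,X_{t-s}\big]\le1-\pi_i/4\le e^{-\pi_i/4}.$$

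Write $N_i=B_1+\dots+B_s$, where $B_r$ counts the visits to $i$ at times $t\le T$ with $t\equiv r\pmod s$. Each residue class contains at least $T/s-1$ such times. Applying the last bound successively to all of them but the earliest gives

$$\mathbb Ee^{-B_r}\le e^{-\pi_i(T/s-2)/4}\le2e^{-\pi_iT/(4s)}.$$

By convexity, $e^{-N_i/s}\le\frac1s\sum_re^{-B_r}$, so $\mathbb Ee^{-N_i/s}$ obeys the same bound. Markov's inequality applied to $e^{-N_i/s}$ gives the lemma. ∎

Next we show that enough visits give an accurate estimate.

*Lemma 3:* For every edge $(i,j)$ and all $\eta,K>0$,

$$\mathbb P(|\widehat p_{ij}-p_{ij}|\ge\eta,\ N_i>K)\le4\exp\left(\frac{-K\eta^2}{4(p_{ij}+\eta)}\right).$$

□

*Proof:* Write $p=p_{ij}$ and $N=N_i$. For $k\ge1$, let $\xi_k$ indicate that $j$ is visited between the $k$-th and $(k+1)$-th visits to $i$. By the strong Markov property, these are independent Bernoulli$(p)$ variables. Let $\xi_0$ indicate that $j$ is visited before the first visit to $i$, and put $S_k=\xi_1+\dots+\xi_k$. For $N\ge1$, the algorithm computes $N\widehat p_{ij}=\xi_0+\dots+\xi_{N-1}$, which differs from $S_N$ by at most one.

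Let $\lambda=\eta/(2(p+\eta))$, so that $\lambda\le1/2$ and $\lambda p\le\eta/2$. For $|u|\le1$ we have $\mathbb Ee^{u(\xi_1-p)}\le e^{p(e^u-1-u)}\le e^{pu^2}$. Therefore

$$M_k^\pm=\exp\big(\pm\lambda(S_k-kp)-k\lambda^2p\big)$$

are two nonnegative supermartingales starting at $1$. On the event in the lemma, $|S_N-Np|\ge N\eta-1$, and so for one of the two signs

$$\log M_N^\pm\ge\lambda(N\eta-1)-N\lambda^2p\ge(K\lambda\eta-1)/2.$$

By (2), this has probability at most $2e^{1/2}e^{-K\lambda\eta/2}\le4e^{-K\lambda\eta/2}$. As (2) bounds the supremum over all $k$, the dependence between $N$ and the $\xi_k$ plays no role. ∎

The theorem now follows by substitution.

*Proof of Theorem 1:* (a) Since $G_{ij}\ge1$, taking the maximum with $1$ cannot increase the error. By (1), the event $|\widehat G_{ij}-G_{ij}|\ge\epsilon$ therefore implies

$$|\widehat p_{ij}-p_{ij}|\ge\epsilon/d_i\quad\text{or}\quad|\widehat p_{ji}-p_{ji}|\ge\epsilon/d_j.$$

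Take $\eta=\epsilon/d_i$ and $K=\pi_iT/8=d_iT/(16m)$. Lemmas 2 and 3 together bound the probability of the first event by

$$4\exp\left(\frac{-T\epsilon^2}{64m(G_{ij}+\epsilon)}\right)+2\exp\left(\frac{-Td_i}{32m\,t_{mix}}\right).$$

Adding the corresponding bound at $j$ gives (3).

(b) Since $d_{ij}\le m$, the hypothesis gives $\epsilon\le d_{ij}$. Hence $G_{ij}+\epsilon\le2d_{ij}$ and $\epsilon^2\le d_{ij}^3/m$. Under (4), each of the two exponentials in (3) is then at most $\delta/12$.

(c) Store the integer $N_i\widehat p_{ij}$ in place of $\widehat p_{ij}$. There are then $O(m)$ counters and flags, each with value at most $T$, and the output is read off from them. Step $t$ costs $O(d_{X_t})$ operations. We always have $d_{X_t}\le d_{max}$, and $\mathbb Ed_{X_t}=d_{avg}$ under a stationary start.

As in [1], this count leaves out the $O(m)$ operations for initialization and output. In the setting of (b) they are absorbed in any case, since $d_{avg}\ge d_{ij}^2/m>\epsilon$ and $T\ge m/\epsilon$ give $d_{avg}T\ge m$. ∎
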